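\documentclass[titlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Q}{\bar{Q}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\sign}{sign}

\title{A Secant Proof of the Efficient Influence Curve of the\\ Kernel Smoothed Treatment Effect CDF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blip is the average treatment effect in a randomly drawn stratum of confounders. Levy and van der Laan (2018) found the efficient influence curve of its kernel smoothed distribution function. We prove their theorem in a few lines. Given two distributions on a path, we write down a single function of the data that is unbiased for the parameter under both. The difference quotient of the parameter is then exactly an inner product with the score, and dominated convergence finishes the proof. No regression or conditional density is differentiated, and there is no remainder term. The kernel need only be continuous, the blip may have atoms, and the treatment mechanism need not be bounded away from zero. Under a moment condition on the inverse treatment probabilities, the same function handles every path that is differentiable in quadratic mean.
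\end{abstract}

\section{Background and Motivation}
The distribution function (CDF) of the blip tells us what fraction of a population has an expected benefit from treatment of at most a given size. Its value at a point is in general not pathwise differentiable (Munch and Gerds 2026). Levy and van der Laan (2018) smooth it with a kernel, and their main result, Theorem 4.1, gives the efficient influence curve on which their targeted maximum likelihood estimator (TMLE) is built. Their proof replaces an indicator by a logistic function, expands to second order, integrates by parts, passes to a double limit and decomposes the score.

Two shorter routes are available. The simplest we know is to write the parameter as the mean of a smooth function of the blip and use the chain rule. This is the standard treatment of functionals of a regression (Newey 1994). Levy (2019) carries it out for the blip variance, and Sun and Zhang (2026, Appendix B.1.2) for a smooth function of two conditional distribution functions. For general paths it rests on the differentiability of the regression (Luedtke and Chung 2023, Examples 5 and 7) and on a chain rule such as that of Luedtke (2024). The other route is to expand around a candidate influence curve and show that the remainder has derivative zero (Kennedy 2022). Munch and Gerds (2026) do this for the antiderivative of the blip CDF.

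Our proof needs neither the derivative of the regression nor a remainder. It uses the two halves of double robustness (Robins, Rotnitzky and Zhao 1994; Scharfstein, Rotnitzky and Robins 1999) at two different distributions: one supplies the outcome model and the other the treatment mechanism. The smoothed CDF is not itself doubly robust, but both halves become exact once a tangent slope is replaced by a secant slope. Exact identities of a similar kind are known for linear parameters (van der Laan 1995), and proving differentiability through a continuous secant slope is Carath\'eodory's device (Kuhn 1991). We have not seen them combined in this way. None of the cited results is needed in our proofs.

\section{Data}
We observe $O=(W,A,Y)\sim P$, with confounders $W$, a binary treatment $A$ and an outcome $Y$ in a fixed bounded interval. The treatment mechanism is $g(a\mid w)=P(A=a\mid W=w)$. The outcome model is $\Q(a,w)=\E_P[Y\mid A=a,W=w]$, always taken with values in the same interval as $Y$. The model $\mathcal M$ is nonparametric, subject only to positivity: $g(a\mid w)>0$ for all $a$ and $w$.

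We write $Pf$ for $\E_Pf(O)$ and $p$ for the density of $P$ with respect to a measure $\nu$. Without arguments, $g$ and $\Q$ mean $g(A\mid W)$ and $\Q(A,W)$. Inverse weighting turns an average over $A$ into a sum over its two values. Hence, for every bounded function $q$,
\begin{equation}\label{ipw}
P\,\frac1g=2,\qquad \E_P\left[\frac{2A-1}{g}\,q(A,W)\,\Big\vert\,W\right]=q(1,W)-q(0,W).
\end{equation}

\section{Parameter of Interest and Identification}
The blip is $b=b(W)=\Q(1,W)-\Q(0,W)$. If the potential outcomes satisfy $Y=Y_A$ and $Y_a\perp A\mid W$, it equals $\E[Y_1-Y_0\mid W]$. Fix a point $t$, a bandwidth $\delta>0$ and an integrable kernel $k$. The smoothed CDF is
\[
\Psi_{\delta,t}(P)=\E_P\int\frac1\delta k\left(\frac{x-t}{\delta}\right)\I(b(W)\le x)\,dx=PK(b),
\qquad\text{where}\quad K(u)=\int_u^\infty\frac1\delta k\left(\frac{x-t}{\delta}\right)dx .
\]
We abbreviate it to $\Psi(P)$. For continuous $k$ we have $K'(u)=-\delta^{-1}k((u-t)/\delta)$, and both $K$ and $K'$ are bounded on the bounded interval of possible blip values. The letter $C$ denotes constants that depend only on $K$ and the range of $Y$.

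\section{Derivation of the Efficient Influence Curve of $\Psi_{\delta,t}(P)$}

\subsection{Tangent Space and Efficiency Theory in Brief}
Following Levy and van der Laan (2018), we use the paths $p_\e=(1+\e S)p$ through $P$, where $PS=0$. Such a path consists of densities for all $\e$ near $0$ exactly when the score $S$ is essentially bounded. These scores are dense in $L_0^2(P)$, the mean zero functions of finite variance, which is therefore the tangent space. The parameter is pathwise differentiable at $P$ if there is a $G\in L_0^2(P)$ with $\frac{d}{d\e}\Psi(P_\e)\vert_{\e=0}=P[GS]$ on every such path. This $G$ is the efficient influence curve. One-sided paths and unbounded scores are treated in Section 5.

\begin{thm}\label{main}
Let the kernel $k$ be continuous, as it is when it is Lipschitz and smooth. For $P\in\mathcal M$ put
\[
D^\star(P)(O)=\frac{-1}{\delta}k\left(\frac{b(W)-t}{\delta}\right)\frac{2A-1}{g(A\mid W)}\bigl(Y-\Q(A,W)\bigr)
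+\int\frac1\delta k\left(\frac{x-t}{\delta}\right)\I(b(W)\le x)\,dx-\Psi(P).
\]
Along every path as above,
\begin{equation}\label{deriv}
\lim_{\e\to0}\frac{\Psi(P_\e)-\Psi(P)}{\e}=P[D^\star(P)S].
\end{equation}
The efficient influence curve exists if and only if $D^\star(P)$ has finite variance, and it is then $D^\star(P)$.
\end{thm}

\noindent PROOF:
Let $\Q_\e$ and $b_\e$ be the outcome model and blip of $P_\e$. Let $m_\e$ be the secant slope $\{K(b_\e)-K(b)\}/(b_\e-b)$, read as $K'(b)$ where $b_\e=b$. Keeping the treatment mechanism $g$ of $P$, define
\begin{equation}\label{f}
f_\e=K(b_\e)+m_\e\,\frac{2A-1}{g}\,(Y-\Q_\e).
\end{equation}
Then $f_0=D^\star(P)+\Psi(P)$. Also $|f_\e|\le C/g$, which is integrable under $P$ and $P_\e$ by (\ref{ipw}).

Given $(A,W)$, the residual $Y-\Q_\e$ has mean $0$ under $P_\e$ and mean $\Q-\Q_\e$ under $P$. So, by (\ref{ipw}),
\begin{equation}\label{two}
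P_\e f_\e=P_\e K(b_\e)=\Psi(P_\e),\qquad
Pf_\e=P\bigl[K(b_\e)+m_\e(b-b_\e)\bigr]=PK(b)=\Psi(P).
\end{equation}
Subtracting gives the exact identity
\begin{equation}\label{exact}
\frac{\Psi(P_\e)-\Psi(P)}{\e}=P[f_\e S].
\end{equation}
By Bayes' rule, $\Q_\e(a,w)=\E_P[Y(1+\e S)\mid a,w]\,/\,\E_P[1+\e S\mid a,w]\to\Q(a,w)$, so $f_\e\to f_0$ pointwise. By dominated convergence, (\ref{exact}) tends to $P[f_0S]=P[D^\star(P)S]$. This is (\ref{deriv}).

By (\ref{two}), $D^\star(P)$ has mean zero, so it is an efficient influence curve if its variance is finite. Conversely, if $G$ is one, take $S$ to be $\sign(G-D^\star(P))$ minus its mean. Then (\ref{deriv}) gives $P|G-D^\star(P)|=0$.
\hfill QED

\bigskip
\noindent\textbf{NOTE}: Finite variance is not an added hypothesis. It is equivalent to boundedness of the pathwise derivative, which Levy and van der Laan assume in defining the efficient influence curve, and it holds whenever $Pg^{-2}<\infty$. Their assumption of a continuous blip CDF was not used. If it is made, the proof also covers the uniform kernel, since we only need $K$ to be Lipschitz on the range of the blip and almost surely differentiable at $b(W)$.

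\subsection{Comparison with the Chain Rule}
A chain rule proof uses $K$, inverse weighting and dominated convergence, as we do. In addition it must
\begin{enumerate}
\item compute the derivative of $\e\mapsto\Q_\e$ as a conditional covariance with the score,
\item control the quotients $(\Q_\e-\Q)/\e$ in order to differentiate under the expectation, and
\item differentiate the distribution of $W$ and the blip separately, then collect the two terms into one inner product.
\end{enumerate}
In (\ref{exact}) the inner product is present before any limit is taken. All we need to know about the regression is that $\Q_\e\to\Q$, at no particular rate. On linear paths the three steps are elementary, so the saving in length there is modest. On general paths the first two amount to a differentiability theorem for the regression, while its convergence still takes one line, as we now show.

\section{General Paths and Unbounded Scores}
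A path $\{P_\e:0<\e\le1\}\subset\mathcal M$ is differentiable in quadratic mean at $P$, with score $S$, if
\[
r_\e=\frac{\sqrt{p_\e}-\sqrt p}{\e}\longrightarrow\frac12S\sqrt p\quad\text{in }L^2(\nu)\text{ as }\e\downarrow0
\]
(van der Vaart 2000, Chapter 25). This includes every one-sided path $(1+\e S)p$ with $S\in L_0^2(P)$, by dominated convergence, because there $|r_\e|\le|S|\sqrt p$. By the Cauchy--Schwarz inequality, the definition implies
\begin{equation}\label{l1}
\frac{p_\e-p}{\e}=2r_\e\sqrt p+\e r_\e^2\longrightarrow Sp
\qquad\text{and}\qquad r_\e^2\longrightarrow\frac14S^2p\qquad\text{in }L^1(\nu).
\end{equation}
In particular $PS=0$.

\begin{thm}\label{qmd}
If $k$ is continuous and $Pg^{-2}<\infty$, then (\ref{deriv}) holds along every path that is differentiable in quadratic mean at $P$.
\end{thm}

\noindent PROOF:
The function $h=\sign(\Q-\Q_\e)\,(Y-\Q_\e)$ has mean zero under $P_\e$, so
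\[
P|\Q-\Q_\e|=Ph-P_\e h\le C\int|p-p_\e|\,d\nu\longrightarrow0 .
\]
By positivity, $\Q_\e(a,W)\to\Q(a,W)$ in $P$-probability for both values of $a$. Hence $f_\e\to f_0$ in $P$-probability. If $g$ is bounded away from zero, the $f_\e$ are uniformly bounded, (\ref{two}) holds as before, and (\ref{l1}) finishes the proof:
\[
\frac{\Psi(P_\e)-\Psi(P)}{\e}=\int f_\e\,\frac{p_\e-p}{\e}\,d\nu=P[f_\e S]+o(1)\longrightarrow P[f_0S].
\]

In general, let $\tilde f_\e$ be (\ref{f}) with $g$ replaced by $\max(g,\e)$, so that $|\tilde f_\e|\le C/\max(g,\e)$. As in (\ref{two}), we have $P_\e\tilde f_\e=\Psi(P_\e)$ and $Pf_\e=\Psi(P)$. Moreover
\[
P|\tilde f_\e-f_\e|\le C\,P[g^{-1}\I(g<\e)]\le C\e\,P[g^{-2}\I(g<\e)]=o(\e).
\]
Therefore
\[
\frac{\Psi(P_\e)-\Psi(P)}{\e}=2\int\tilde f_\e\sqrt p\;r_\e\,d\nu+\int\e\tilde f_\e\,r_\e^2\,d\nu+o(1).
\]
Domination by $C/g$ gives $\tilde f_\e\to f_0$ in $L^2(P)$, so the first term tends to $P[f_0S]$. Since $|\e\tilde f_\e|\le C$, the second term is $\frac14P[\e\tilde f_\e S^2]+o(1)$ by (\ref{l1}), and it tends to $0$ by dominated convergence.
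\hfill QED

\subsection{Positivity Alone Does Not Suffice for Unbounded Scores}
The moment condition in Theorem \ref{qmd} cannot simply be dropped, even for one-sided linear paths, a smooth kernel and a continuous blip CDF. Let $W$ be uniform on $(0,1)$ and $g(1\mid w)=w^3/2$. Let $Y$ be binary with $\Q(1,w)=1/2$ and $\Q(0,w)=(1+w)/2$. Take $t=\delta=1/20$ and let $k$ be a smooth probability density supported in $[-1,1]$. Then $K$ decreases from $1$ to $0$ on $[0,1/10]$. Since $b=-W/2<0$, we have $\Psi(P)=1$ and $D^\star(P)=0$.

The score $S=AY/W-1/12$ lies in $L_0^2(P)$, and $(1+\e S)p$ is a density for $0\le\e\le1$. This path leaves $\Q(0,w)$ unchanged. For $w\le\e\le1/10$ it at least doubles the odds of $Y=1$ under treatment, so $b_\e(w)\ge2/3-(1+\e)/2>1/10$. Hence $\Psi(P_\e)\le1-P_\e(W\le\e)\le1-\e/2$, and (\ref{deriv}) fails.

\section{The Remainder Term for a Plug-in Estimator of $\Psi_{\delta,t}(P_0)$}
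The remainder $R_2(P,P_0)=P_0D^\star(P)+\Psi(P)-\Psi(P_0)$ played no part above, but it is needed to analyze the TMLE. Here $P$ is an estimate and the subscript $0$ marks the true distribution. Levy and van der Laan (2018, Section 7) bound it by splitting the covariate space into four regions. For completeness we recover their bound from Taylor's formula for $K$, without cases.

\begin{thm}
Let $k$ be Lipschitz with compact support, let $g,g_0\ge c>0$, and let the CDF of $b_0(W)$ under $P_0$ be $L$-Lipschitz. Then
\[
|R_2(P,P_0)|\le\frac{\Vert k\Vert_\infty}{c^2\delta}\Vert g-g_0\Vert_{L^2(P_0)}\Vert\Q-\Q_0\Vert_{L^2(P_0)}
+\frac{L\Vert k'\Vert_1}{\delta}\Vert b-b_0\Vert_\infty^2 .
\]
\end{thm}

\noindent PROOF:
Conditioning on $(A,W)$ gives $R_2=P_0[K'(b)\frac{2A-1}{g}(\Q_0-\Q)+K(b)-K(b_0)]$. With $g_0$ in place of $g$, the first summand would have mean $P_0[K'(b)(b_0-b)]$, by (\ref{ipw}). So Taylor's formula yields
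\[
R_2=P_0\left[K'(b)(2A-1)\frac{g_0-g}{g\,g_0}(\Q_0-\Q)\right]-P_0\int_b^{b_0}K''(x)(b_0-x)\,dx .
\]
The Cauchy--Schwarz inequality bounds the first term. For the second, put $\eta=\Vert b-b_0\Vert_\infty$. Since $b_0(W)$ has a density bounded by $L$, the term is at most
\[
\int|K''(x)|\;P_0\bigl[\,|b_0-x|\,\I(|b_0-x|\le\eta)\bigr]\,dx\le L\eta^2\int|K''(x)|\,dx=\frac{L\Vert k'\Vert_1}{\delta}\,\eta^2
\]
in absolute value. \hfill QED

\section{Conclusion}
The theorem of Levy and van der Laan follows from the fact that the function (\ref{f}) is unbiased under $P_\e$, where its outcome model is correct, and under $P$, where its treatment mechanism is correct. This does not yield a doubly robust estimator, because the secant slope involves the blips of both distributions and the true blip is unknown in practice. In computing a pathwise derivative both distributions are given, so the slope is available. The proof of Theorem \ref{main} applies unchanged to the mean of any continuously differentiable function of the blip.

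\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Chen, Y., Kennedy, E. H. and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817. (Related work on the general link between estimating functions and pathwise derivatives.)
\item Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.
\item Kuhn, S. (1991). The derivative \`a la Carath\'eodory. \emph{American Mathematical Monthly} 98, 40--44.
\item Levy, J. (2019). Tutorial: deriving the efficient influence curve for large models. arXiv:1903.01706.
\item Levy, J. and van der Laan, M. (2018). Kernel smoothing of the treatment effect CDF. arXiv:1811.06514.
\item Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675.
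\item Luedtke, A. and Chung, I. (2023). One-step estimation of differentiable Hilbert-valued parameters. arXiv:2303.16711.
\item Munch, A. and Gerds, T. A. (2026). Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions. arXiv:2605.15373.
\item Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.
\item Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models (with discussion and rejoinder). \emph{Journal of the American Statistical Association} 94, 1096--1146.
\item Sun, J. and Zhang, K. (2026). Nonparametric identification and inference for counterfactual distributions with confounding. arXiv:2602.15916.
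\item van der Laan, M. J. (1995). An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. \emph{Bernoulli} 1, 335--341.
\item van der Vaart, A. W. (2000). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
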